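# Causal Discovery for Linear Mixed Data with Hidden Indices: When Three Continuous Variables Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary variable in mixed data often records only whether a hidden continuous index has crossed a threshold. Its children may respond to the recorded label, to the index, or to both. We study the linear acyclic model that allows all three. Its errors are independent, with unknown positive continuous densities and zero-free characteristic functions. We show that three continuous variables can identify such a model with any number of binary variables. They determine the graph, the type of every edge, the coefficients and the error laws, up to the scale of each index.

In our first result the continuous variables are causes of the indices. Each index must depend on at least two of them, and any three of the vectors of total effects must be linearly independent. With log-Lipschitz error densities, no knowledge of the graph is needed, provided that competing models have no path cancellation or that the causes are unlinked and affect every other variable. In our second result the continuous variables are known childless effects of the indices. Their coefficients satisfy the same rank condition, and the other errors are smooth and non-Gaussian. When labels are known to have no effects, as in Latent-LiNGAM, two causes can suffice, and neither part of the resulting rank condition can be dropped.

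**Keywords:** causal discovery, mixed data, threshold models, latent variables, identifiability

## 1. Introduction

Linear acyclic models with independent non-Gaussian errors (LiNGAM) are identifiable from observational data (Shimizu et al., 2006). Extending this fact to mixed data requires a decision about what a binary variable means. A diagnosis of hypertension can affect later health through the treatment that it triggers. It also stands for blood pressure, which acts whether or not the diagnosis is made. Removing the diagnosis and lowering the pressure are different interventions.

The literature makes this decision before looking at the data. In one class of methods, children respond only to the recorded value. Li and Shimizu (2018), Wei et al. (2018) and Zeng et al. (2022) combine linear and logistic equations in this way. The Linear Mixed causal model (LiM) of Zeng et al. comes with sufficient identifiability conditions, including restrictions on the intercepts and marginals of binary pairs. Later results cover nonlinear mechanisms (Yao et al., 2025), richer bivariate models (Maeda et al., 2025), and ordinal and exponential-family nodes (Mishra and Mitra, 2026).

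In the other class, children respond only to the hidden quantity. Gaussian copula methods recover a Markov equivalence class (Cui et al., 2016). Yamayoshi et al. (2020) proposed the non-Gaussian version, Latent-LiNGAM, and Zeng et al. (2022) noted that theory was not the focus of that work. The closest result we know orients a single pair of hidden variables, under a non-injective mechanism and small noise (Zeng et al., 2026).

Heckman (1978) allowed both kinds of effect, in a system with a given structure and normal errors. Distribution-free analyses of such systems usually take the structure as known and use excluded regressors (Lewbel, 2000; see also Han and Lee, 2019).

In this paper the graph, the kind of each effect and all error laws are unknown. Each binary variable shows one bit of its index, so one might expect to need a separate continuous variable for each. We show that a fixed number can serve all of them. Our contributions are as follows.

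(i) **Continuous causes (Theorem 7).** Suppose that a set of continuous variables is free of influence from hidden indices, and that its effects on the indices satisfy a rank condition. Then the whole model is identified. This needs either knowledge that these variables have no parents and non-Gaussian errors, or log-Lipschitz error densities and a mild condition on total effects. Three variables can meet the rank condition for any number of indices.

(ii) **Continuous effects (Theorem 8).** The same conclusion follows from known childless continuous variables that satisfy the rank condition, if the other errors are smooth and non-Gaussian.

(iii) **Latent-LiNGAM (Theorem 7, Propositions 3 and 10).** If labels are known to have no effects, a weaker rank condition suffices, which two causes can meet. Counterexamples show that each of its two parts is needed.

The two main proofs are dual. Large values of the causes reveal the two-dimensional marginals of the hidden vector. High frequencies of the effects reveal its density on two-dimensional coordinate planes. Either kind of information determines the model.

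Several tools are borrowed. Sending regressors to infinity is standard in econometrics (Chamberlain, 1986; Tamer, 2003), and Zeng et al. (2022) use tail limits to orient an edge. Pei and Shen (2016) cancel an unknown error law by dividing the transforms of two groups separated by a threshold. Endpoint asymptotics of Fourier integrals are classical (Erdélyi, 1956). Lemmas 4 and 5 adapt the Darmois–Skitovich argument (Kagan et al., 1973) and the peeling arguments of Shimizu et al. (2011) and Peters et al. (2014).

## 2. Preliminary and Model Definition

Let the finite node set $V$ consist of continuous nodes $C$ and binary nodes $D$. Every node $i$ carries a real variable $z_i$. For $d\in D$ the *index* $z_d$ is hidden, and only its *label* $x_d=\mathbf 1\{z_d>0\}$ is recorded. The data are $(z_C,x)$. We make two assumptions.

**A1.** The variables satisfy
$$z_i=\sum_{j\in V}a_{ij}z_j+\sum_{d\in D}b_{id}x_d+e_i. \tag{1}$$
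We call $j\to i$ a *linear edge* if $a_{ij}\ne0$, and a *label edge* if $b_{ij}\neq0$. All edges together form a directed acyclic graph.

**A2.** The errors $e_i$ are independent. Each has a continuous, everywhere positive density $p_i$ and a characteristic function $\varphi_i$ without zeros. Intercepts and thresholds are absorbed into the errors.

**Definition 1 (Linear Mixed model with Indices, LiMI)** *A model satisfying A1 and A2 is a LiMI. A* rival *is a second LiMI with the same law of the data; its quantities carry primes. The two* coincide *if, after multiplying each index of the rival by a positive constant, they have the same coefficients and error laws.*

The scale of an index is never identifiable, so coincidence is the strongest possible conclusion. Apart from the regularity in A2, the LiM is the case in which no linear edge leaves $D$ and the errors in $D$ are logistic. Latent-LiNGAM with binary thresholds is the case without label edges.

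Write $A=(a_{ij})$, $B=(b_{id})$, $L=I-A$, $M=L^{-1}$ and $N=MB$, so that $z=Me+Nx$. The matrix $M$ holds the total effects along linear edges. A model is *cancellation-free* if $M_{ij}\ne0$ whenever a directed path of linear edges leads from $j$ to $i$.

For $s\in\{0,1\}^D$ put $\sigma_d=2s_d-1$. We use three elementary facts. First, on the region $\{x=s\}$ the density of $z$ is
$$g_s(z)=\prod_i p_i\big((Lz-Bs)_i\big). \tag{2}$$
Second, $N_{id}=0$ unless $d$ is a proper ancestor of $i$. Induction along a causal order therefore gives, up to a null set,
$$\{x=s\}=\{\sigma_d\,(Me+Ns)_d>0\text{ for all }d\in D\}. \tag{3}$$
Third, $Nx$ is bounded and $e_d$ has full support. So for $S\subseteq C$, uniformly in bounded $\tau$, as $R\to\infty$,
$$\Pr(x_d=1\mid e_S=Ru+\tau)\ \begin{cases}\to1&\text{if }M_{dS}u>0,\\ \to0&\text{if }M_{dS}u<0,\\ \text{stays away from 0 and 1}&\text{if }M_{dS}u=0.\end{cases} \tag{4}$$
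This behavior determines $M_{dS}$ up to a positive factor. Conditional probabilities given $e_S$ are defined through (1). Those that we evaluate pointwise are continuous in $e_S$, so relations between them that hold almost everywhere hold everywhere.

**Definition 2 (Spread family)** *A family of vectors indexed by $D$ is $k$-spread if each vector has at least two nonzero entries, and any $k$ or fewer of them are linearly independent.*

For $k\ge2$, almost every family in $\mathbb R^k$ is $k$-spread, whatever the size of $D$.

## 3. Identifiability Conditions of the LiMI

We use one of the following conditions on an error density.

**Condition 1** *The function $\log p_i$ is Lipschitz.*

**Condition 2** *The function $p_i$ is smooth, and it and all its derivatives are bounded and integrable.*

Condition 1 is a uniform form of the density-ratio condition of Zeng et al. (2022). It excludes Gaussian errors. Logistic and Student densities satisfy both conditions, and Laplace densities satisfy the first.

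### 3.1. Bivariate cases

Once indices may act, two nodes are not enough. This is so even if the true model is a LiM with logistic errors.

**Proposition 3** *Let $C=\{1\}$ and $D=\{2\}$. The following two LiMIs satisfy Condition 1 and give the same law of $(z_1,x_2)$.*

*(I) $z_1=e_1$ and $z_2=z_1+e_2$, with standard logistic errors.*

*(II) $z_2=e_2$ and $z_1=z_2+e_1$, where $e_2$ has density $e^{-|u|}/2$ and $e_1$ is the logit of a $\mathrm{Beta}(2,2)$ variable.*

**Proof** In (I), $q=\Pr(x_2=1\mid z_1)$ is uniform and $z_1$ is its logit. Hence
$$\mathbb E[e^{\mathrm itz_1}x_2]=\int_0^1q^{1+\mathrm it}(1-q)^{-\mathrm it}\,dq=\tfrac12\Gamma(2+\mathrm it)\Gamma(1-\mathrm it).$$
In (II) the same expectation is $\Gamma(2+\mathrm it)\Gamma(2-\mathrm it)/(2(1-\mathrm it))$, which is equal to it. Both models are symmetric under $z\mapsto-z$, which settles the case $x_2=0$. In (II) the density of $e_1$ is proportional to $\cosh^{-4}(u/2)$, and $\Gamma$ has no zeros. So A2 and Condition 1 hold. ■

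Pairs remain the right unit of analysis when other variables give access to them. The next two lemmas recover a model from its pairs.

**Lemma 4 (Marginals)** *Let $\xi=Me$ and $\xi'=M'e'$, where $M$ and $M'$ are unit triangular in possibly different orders and both error vectors satisfy A2. Suppose that every $e_i$ is non-Gaussian. If $\xi$ and $\xi'$ have the same marginals of dimension at most two, then $M=M'$ and $p_i=p_i'$ for all $i$.*

**Proof** Let $\psi_i$ be the continuous logarithm of $\varphi_i$ with $\psi_i(0)=0$. Let $n$ be first in the order of $M'$, so that $\xi_n'=e_n'$.

Suppose that $\xi_n\ne e_n$. Let $k\neq n$ be the first node, in the order of $M$, with $a:=M_{nk}\neq0$. Then $e_k$ is the only error shared by $\xi_n$ and $\xi_k$. With $a'=M'_{kn}$, equality of the laws of this pair reads
$$\psi_k(v+au)+H(u)+J(v)=\psi_n'(u+a'v)+J'(v).$$
Here $H(u)=\sum_{l\ne k}\psi_l(M_{nl}u)$, while $J$ and $J'$ collect the terms that depend on $v$ alone.

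If $aa'\neq1$, take differences in three directions that fix $u$, $v$ and $u+a'v$ respectively. Each direction changes $v+au$. So all third differences of $\psi_k$ vanish and $e_k$ is Gaussian, a contradiction.

If $aa'=1$, take differences in the directions that fix $v$ and $v+au$. They show that $H$ is linear. This is impossible, since $\operatorname{Re}H(u)\le\log|\varphi_n(u)|<0$ for all $u\ne0$.

Thus $\xi_n=e_n$ and $p_n=p_n'$. For any $k\ne n$, the difference $\psi_n(u+M_{kn})-\psi_n(u+M'_{kn})$ does not depend on $u$. Since $|\varphi_n|$ has its only maximum at $0$, we get $M_{kn}=M_{kn}'$. Divide the factor due to $e_n$ out of each bivariate characteristic function, delete $n$, and apply induction. ■

**Lemma 5 (Planes)** *Let two LiMIs satisfy Condition 2, and let the errors of the first be non-Gaussian. Suppose that $g_s(z)=g_s'(z)$ for every $s$ and every $z$ that has at most two nonzero coordinates and satisfies $\sigma_dz_d\ge0$ for all $d$. Then $A=A'$, $B=B'$ and $p_i=p_i'$ for all $i$.*

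**Proof** Write $\ell_i=\log p_i$, and let $n$ be childless in the second model. Suppose that $n$ has a child in the first, and let $k$ be its last child in a causal order.

Put $z_n=u$ and $z_k=v$, with labels given by their signs. Set the other coordinates to zero and fix their labels. Nodes before $k$ do not depend on $v$, and nodes after $k$ do not depend on $u$. So for $u,v\ne0$,
$$H(u)+\ell_k(v-au-b\mathbf 1_{u>0}-c)+J(v)=\ell_n'(u-a'v-b'\mathbf 1_{v>0}-c')+J'(v). \tag{5}$$
Here $(a,b)=(a_{kn},b_{kn})\ne(0,0)$, and a label coefficient of a continuous node is read as zero. The functions $H,J,J'$ are smooth on each half-line, with finite limits at $0$.

The right side of (5) is continuous at $u=0$. Hence $p_k(\cdot-b)$ is proportional to $p_k$. Both are probability densities, so $b=0$, and therefore $a\ne0$.

Now restrict to $v>0$. Applying $\partial_u\partial_v$ gives
$$a\,\ell_k^{(2)}(v-au-c)=a'\,\ell_n'^{\,(2)}(u-a'v-b'-c'),$$
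and by continuity this holds for all real $u$.

If $aa'\ne1$, differentiate in the direction $(a',1)$. Since $v-au$ takes all real values, $\ell_k^{(3)}\equiv0$. Then $e_k$ is Gaussian, a contradiction.

If $aa'=1$, differentiate (5) in the direction $(1,a)$, which fixes both the $\ell_k$ term and the $\ell_n'$ term. It follows that $H$ has one constant slope on both half-lines. But $H$ contains a translate of $\ell_n$, and its other terms are bounded above. So $H(u)\to-\infty$ at both ends, again a contradiction.

Thus $n$ is childless in both models. Fix the other variables and their labels, with at most one variable nonzero. As a function of $z_n$, the common density is proportional both to $p_n(z_n-A_nz-B_ns)$ and to $p_n'(z_n-A'_nz-B'_ns)$. These two probability densities are therefore equal. Taking the other variables and labels to be zero gives $p_n=p_n'$. Varying them then gives $B_n=B_n'$ and $A_n=A_n'$. Cancel this factor at $z_n=0$ and apply induction. ■

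The next lemma will let us find the continuous causes without being told which they are.

**Lemma 6 (No concentration)** *Let $X_1,X_2$ be independent and satisfy Condition 1. Let $T$ be a nonzero linear form in them, and let $Y=\alpha X_1+\beta X_2$ with $\alpha\beta\ne0$. Then for every $h>0$,*
$$\operatorname*{ess\,inf}_t\ \Pr(|Y|\le h\mid T=t)=0.$$

**Proof** This is clear if $T$ is proportional to $Y$, $X_1$ or $X_2$. Otherwise, rescale so that $T=X_1+X_2$. The line $Y=0$ meets $T=t$ at a point $(at,bt)$ with $ab\neq0$.

Let $\ell_1,\ell_2$ be the two log-densities. Given $T=t$, the variable $X_1-at=Y/(\alpha-\beta)$ has density
$$q_t(r)\propto\exp\{\ell_1(at+r)+\ell_2(bt-r)\}.$$
The functions $\log q_t$ are uniformly Lipschitz. So if the claim fails, then $q_t(0)\ge c>0$ for almost every $t$.

Put $\Delta(t,r)=\log q_t(r)+\log q_t(-r)-2\log q_t(0)$. The arithmetic–geometric mean inequality gives, for every $H>0$,
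$$1\ge\int_{-H}^Hq_t(r)\,dr\ge2c\int_0^He^{\Delta(t,r)/2}\,dr.$$
Now $\Delta(t,r)$ is a second difference of $\ell_1$ at $at$ plus a second difference of $\ell_2$ at $bt$. Its integral over $t\in[0,n]$ telescopes. That integral is bounded uniformly in $n$ and in $r\le H$, because the first differences are bounded.

Average the last display over $t\in[0,n]$, apply Jensen's inequality, and let $n\to\infty$. We obtain $1\ge2cH$ for every $H$, which is absurd. ■

### 3.2. From bivariate to multivariate cases: continuous causes

**Theorem 7** *Consider a LiMI in which a set $W\subseteq C$ receives no linear edge from outside $W$. Suppose that the vectors $\gamma_d=M_{dW}$, $d\in D$, are 3-spread. Then the model coincides with a rival in each of the following cases.*

*(a) Both models satisfy Condition 1, and the rival is cancellation-free.*

*(b) Both models satisfy Condition 1. In the first model, no linear edge joins two nodes of $W$, and $M_{iw}\neq0$ for all $i\notin W$ and $w\in W$.*

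*(c) The nodes of $W$ have no parents in either model, and the errors of the first model outside $W$ are non-Gaussian.*

*If $B=B'=0$, it is enough that the $\gamma_d$ are 2-spread.*

In cases (a) and (b), nothing is assumed about the position of $W$ in the rival, and the nodes of $W$ may have label parents. In cases (b) and (c), the rival need not be faithful in any sense.

**Proof** Steps 1 and 2 show that $e_W$ and $e_W'$ are the same function of the data. In case (c) both equal $z_W$, and the proof starts at Step 3.

**Step 1: the linear edges into $W$ agree.** Delete all label edges from both models, keep the errors, and call the resulting laws $P$ and $Q$. By (2) and Condition 1, the deletion changes the density of $z$ by a factor bounded above and below. So $P$ and $Q$, restricted to the data, are within a constant factor of each other. The same holds for their conditional laws. We write $\asymp$ for equality up to such a factor.

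Say that one variable is *tight given* another if its conditional laws form a tight family. For functions of the data, this property holds under $P$ if and only if it holds under $Q$. Each alternative in (4) transfers in the same way.

Choose a maximal $S\subseteq W$ such that the rows of $A$ and $A'$ indexed by $S$ agree and vanish outside $S$. Then $e_S=e_S'=L_{SS}z_S$ is a function of the data. Call a node outside $S$ a *root* of a model if all its linear parents lie in $S$.

Suppose that $S\ne W$, and let $w\in W$ be a root of the first model. The variable $T=z_w-A_{wS}z_S$ equals $e_w$ under $P$, so it is tight given $e_S$ under both laws. Under $Q$ it is a linear combination of the $e_i'$, and tightness forces its coefficients on $e_S'$ to vanish. If $w$ were a root of the rival, this would mean $A_{wS}'=A_{wS}$, contrary to maximality. Thus no node of $W$ is a root of both models.

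Let $r$ be any root of the rival. We claim that
$$\kappa:=M_{rw}=0\qquad\text{and}\qquad m:=M'_{wr}=0. \tag{6}$$
This will be a contradiction. In case (a), follow the rival's linear edges backwards from $w$, staying outside $S$, until a root $r$ is reached. Then $m\ne0$. In case (b), every node of $W\setminus S$ is a root of the first model. Hence $r\notin W$ and $\kappa\ne0$.

To prove (6), write
$$\begin{aligned}&\text{under }P:&&z_r=\mu\cdot e_S+\kappa T+Y,&&\text{with }e_S,T,Y\text{ independent};\\&\text{under }Q:&&z_r=\mu'\cdot e_S+e_r',\quad T=me_r'+\eta,&&\text{with }e_S,e_r',\eta\text{ independent}.\end{aligned}$$
The variable $\eta$ has $e_w'$ as an independent summand. Convolution preserves Condition 1, so $\eta$ satisfies it.

*Case 1: $r\in C$, or $r\in D$ and $\mu\ne0$.* If $r\in C$, tightness given $e_S$ shows that $\mu'=\mu$. If $r\in D$, then (4) gives $\mu'=\mu$ after rescaling the rival's index. Put $Y'=e_r'-\kappa T$. Uniformly over half-lines $I$ and almost every $t$,
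$$Q(Y'\in I\mid T=t)\asymp P(Y\in I). \tag{7}$$
For $r\in C$ this holds because $Y$ and $Y'$ are the same function of the data. For $r\in D$, compare the probabilities of $x_r=1$ and of $x_r=0$ given $(e_S,T)$. Under $Q$ the pair $(T,Y')$ is independent of $e_S$, and $\mu\cdot e_S$ takes every real value, so (7) follows.

Relation (7) has two consequences under $Q$. First, $Y'$ is tight given $T$. Second, by Bayes' rule, the laws of $T$ given $Y'>h$ are tight as $h\to\infty$.

Now $Y'=(1-\kappa m)e_r'-\kappa\eta$. The first consequence and Lemma 6 give $\kappa(1-\kappa m)=0$. Suppose that $\kappa m=1$. Then $Y'=-\kappa\eta$, and conditioning on $Y'>h$ sends $|T|=|me_r'+\eta|$ to infinity in probability. This violates the second consequence. So $\kappa=0$ and $Y'=e_r'$, and the same argument forces $m=0$.

*Case 2: $r\in D$ and $\mu=0$.* We show that this cannot occur. By (4), $\mu'=0$, so $z_r=e_r'$ under $Q$.

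The vector $\gamma_r$ has nonzero entries $\alpha,\beta$ at two nodes $i,j\in W\setminus S$. Let $\varepsilon$ be the linear function of $z_W$ that equals $(e_i,e_j)$ under $P$, and put $Z=\alpha\varepsilon_1+\beta\varepsilon_2$. Then $P(x_r=1\mid\varepsilon)=F(Z)$ for a distribution function $F$.

Under $Q$, some nonzero linear form $\tilde T$ in $\varepsilon$ has no $e_r'$ term. It is independent of $z_r$, so $Q(|z_r|\le1\mid\tilde T)$ is a constant $c>0$.

The log-density of $z$ under $Q$ is Lipschitz. Shifting $z_r$ by $\pm1$ therefore gives constants $c_1,c_2$ with
$$Q(|z_r|\le1\mid\varepsilon)\le c_1\min_{s=0,1}Q(x_r=s\mid\varepsilon)\le c_2\,G(Z),\qquad G=\min(F,1-F).$$
Condition on $\tilde T$ and pass from $Q$ to $P$. It follows that $\mathbb E_P[G(Z)\mid\tilde T]$ is bounded away from zero. Since $G$ vanishes at $\pm\infty$, so is $P(|Z|\le h\mid\tilde T)$ for some $h$. This contradicts Lemma 6.

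We have proved (6), and hence $S=W$. By (4), we may also rescale the rival so that $\gamma_d'=\gamma_d$ for all $d\in D$.

**Step 2: the label edges into $W$ agree.** Return to the original models. By Step 1, as functions of the data,
$$e_W'=e_W+\Delta x,\qquad\Delta=B_W-B_W'.$$
For $u\in\mathbb R^W$ define $s(u)$ by $s_d(u)=\mathbf 1\{\gamma_d\cdot u>0\}$.

Fix $y\in W$. Take $u$ with $u_y=0$ and $\gamma_d\cdot u\neq0$ for all $d$. Such $u$ exist because each $\gamma_d$ has two nonzero entries. With $s=s(u)$, consider the events
$$E_R=\{|e_j-Ru_j|\le1\ \ \forall j\in W\setminus y\},\qquad E_R'=\{|e_j'-\Delta_js-Ru_j|\le1\ \ \forall j\in W\setminus y\}.$$
They agree on $\{x=s\}$. By (4), applied in each model, $\{x=s\}$ has conditional probability tending to one given either event.

Given $E_R$, the variable $e_y$ has density $p_y$. Given $E_R'$, the variable $e_y'$ has density $p_y'$. Conditioning further on $x=s$ changes both laws by $o(1)$ in total variation, and it makes $e_y'=e_y+\Delta_ys$. Hence $p_y'=p_y(\cdot-\Delta_ys)$. In particular, $\Delta_ys(u)$ does not depend on $u$.

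If $\gamma_{dy}\ne0$, then $d$ descends from $y$ in both models, so $\Delta_{yd}=0$. The remaining vectors $\gamma_d$ define distinct hyperplanes within $\{u_y=0\}$. Moving $u$ across one of them at a generic point changes exactly one of the remaining $s_d(u)$. So $\Delta_{yd}=0$ for these $d$ too. Thus $B_W=B_W'$ and $e_W=e_W'$.

**Step 3: the hidden pairs agree.** Put $U=V\setminus W$, $\gamma_i=M_{iW}$ and $\xi=M_{UU}e_U$. Given $e_W=\omega$,
$$z_i=\gamma_i\cdot\omega+N_ix+\xi_i\qquad(i\in U),$$
where the law of $\xi$ does not depend on $\omega$. The rival has the same form. Tightness gives $\gamma_i=\gamma_i'$ for continuous $i$. By (4), the same holds for binary $i$ after rescaling.

Let $K\subseteq U$ have one or two elements, and let $h\in\mathbb R^K$. By the 3-spread condition we can choose $u$ such that, for $d\in D$, $\gamma_d\cdot u=0$ exactly when $d\in K$. We can also choose $\tau$ with $\gamma_d\cdot\tau=-h_d$ for $d\in K\cap D$.

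Take $\omega=Ru+\tau$ and let $R\to\infty$. In (3), with $s=s(u)$, the constraints for $d\notin K$ hold with probability tending to one. Also $s_d(u)=0$ for $d\in K\cap D$. Hence
$$\Pr\big(x=s(u),\ z_k-\gamma_k\cdot\omega\le h_k\ \ \forall k\in K\cap C\ \big|\ e_W=\omega\big)\ \longrightarrow\ \Pr\big(\xi_k+N_ks(u)\le h_k\ \ \forall k\in K\big).$$
The left side is determined by the data. Therefore
$$\big(\xi+Ns(u)\big)_K\ \text{ and }\ \big(\xi'+N's(u)\big)_K\ \text{ have the same law.} \tag{8}$$

Take $K=\{k\}$. By (8), $(N_k-N_k')s(u)$ is the same for all admissible $u$. These $u$ range over $\mathbb R^W$ if $k\in C$, and over $\gamma_k^\perp$ if $k\in D$, with finitely many hyperplanes removed.

In either space the vectors $\gamma_d$, $d\ne k$, define distinct hyperplanes. For $k\in D$ this is where independence in triples is used again. Crossing one hyperplane at a generic point changes only the corresponding $s_d(u)$, so $N_{kd}=N_{kd}'$. If $k\in D$, then $N_{kk}=N'_{kk}=0$ as well. Thus $N_U=N_U'$, and (8) shows that $\xi$ and $\xi'$ have the same marginals of dimension at most two.

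If $B=B'=0$, the labels outside $K$ play no role. It then suffices to take $\omega=\tau$ and the event
$$\{x_d=0\ \ \forall d\in K\cap D,\quad z_k-\gamma_k\cdot\omega\le h_k\ \ \forall k\in K\cap C\}.$$
This requires only that the family is 2-spread, as did Steps 1 and 2.

**Step 4: conclusion.** Lemma 4 gives $M_{UU}=M_{UU}'$ and equal error laws in $U$. The other blocks of $M$ already agree, so $A=A'$. Also $N_W=M_{WW}B_W=N_W'$, so $N=N'$ and $B=B'$. The error laws in $W$ agree because $e_W=e_W'$. ■

### 3.3. From bivariate to multivariate cases: continuous effects

A binary variable may have no continuous causes at all. It can then be studied through its effects.

**Theorem 8** *Consider a LiMI and a rival in both of which the nodes of $O\subseteq C$ have no children and the errors outside $O$ satisfy Condition 2. Suppose that in the first model the errors outside $O$ are non-Gaussian, and the columns $\lambda_d$ of $\Lambda=A_{OD}$ are 3-spread. Then the two models coincide.*

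**Proof** The nodes outside $O$ form a LiMI. Write its densities (2) as $g_s(\zeta,v)$, where $\zeta=z_D$ and $v=z_{C\setminus O}$. For $K\subseteq D$ define the face
$$\Omega_s^K=\{\zeta:\ \sigma_d\zeta_d>0\text{ for }d\in K,\ \ \zeta_d=0\text{ for }d\notin K\}.$$
The Fourier transform in $z_O$ of the density of the data on $\{x=s\}$ is
$$\Phi_s(t,v)=\varphi_O(t)\,e^{\mathrm it\cdot(A_{O,C\setminus O}\,v+B_Os)}\,I_s(t,v),\qquad I_s(t,v)=\int_{\Omega_s^D}e^{\mathrm it\cdot\Lambda\zeta}g_s(\zeta,v)\,d\zeta,$$
where $\varphi_O(t)=\prod_{k\in O}\varphi_k(t_k)$. It is continuous in $v$, so $\Phi_s=\Phi_s'$ everywhere.

We need one asymptotic formula. If $\theta_K$ is fixed and $|\theta_d|\to\infty$ for every $d\notin K$, then
$$\prod_{d\notin K}(-\mathrm i\sigma_d\theta_d)\int_{\Omega_s^D}e^{\mathrm i\theta\cdot\zeta}g_s\,d\zeta\ \longrightarrow\ \int_{\Omega_s^K}e^{\mathrm i\theta\cdot\zeta}g_s\,d\zeta_K. \tag{9}$$
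For $K=\varnothing$ the right side means $g_s(0,v)$.

To prove (9), apply in each coordinate $d\notin K$ the identity
$$-\mathrm i\sigma\theta\int_{\sigma u>0}e^{\mathrm i\theta u}f(u)\,du=f(0)+\sigma\int_{\sigma u>0}e^{\mathrm i\theta u}f^{(1)}(u)\,du.$$
Every derivative of $g_s$ is integrable on every face $\Omega_s^F$. Indeed, it is a sum of products of derivatives of the $p_i$. The factors with $i\notin F$ are bounded. Those with $i\in F$ have an integrable product, because $L_{FF}$ is invertible. So all terms except the pure boundary term tend to zero by the Riemann–Lebesgue lemma.

**Step 1: the observed parents of $O$ agree.** Fix $k\in O$. Let $t$ have $k$th coordinate $R\to\infty$ and all other coordinates zero. Apply (9) with $K=\{d:a_{kd}=0\}$, so that $\theta_K=0$ and the limit is positive. For any two values $(s,v)$ and $(\tilde s,\tilde v)$,
$$\frac{\Phi_s(t,v)}{\Phi_{\tilde s}(t,\tilde v)}=e^{\mathrm iR\delta}\,(c+o(1)),\qquad\delta=A_{k,C\setminus O}(v-\tilde v)+B_k(s-\tilde s).$$
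Here $c$ is real and nonzero, with the sign of $\prod_{d\notin K}\sigma_d\tilde\sigma_d$.

The ratio determines $\delta$ and $c$, because $e^{\mathrm iR(\delta-\delta')}$ converges only when $\delta=\delta'$. Hence the two models have the same $A_{O,C\setminus O}$ and $B_O$. Taking $s$ and $\tilde s$ that differ in one coordinate shows also that $\Lambda$ and $\Lambda'$ have the same zero entries.

**Step 2: the error laws in $O$ agree.** We now have $\rho I_s=I_s'$, where
$$\rho(t)=\prod_{k\in O}\rho_k(t_k),\qquad\rho_k=\varphi_k/\varphi_k'.$$
Fix $k\in O$, and let $\mathbf 1_k$ be the $k$th unit vector. Each column of $\Lambda$ and of $\Lambda'$ has a nonzero entry outside row $k$. So there is a $u$ with $u_k=0$ for which all $\lambda_d\cdot u$ and $\lambda_d'\cdot u$ are nonzero.

By (9) with $K=\varnothing$, for every real $\tau$,
$$\rho_k(\tau)\,\rho(Ru)=\rho(Ru+\tau\mathbf 1_k)\ \longrightarrow\ \frac{g_s'(0,v)}{g_s(0,v)}\prod_{d\in D}\frac{\lambda_d\cdot u}{\lambda_d'\cdot u}.$$
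The limit is nonzero and does not depend on $\tau$. Hence $\rho_k\equiv\rho_k(0)=1$, and $I_s=I_s'$.

**Step 3: the coefficients of the indices agree.** The function $I_s(\cdot,v)$ is the Fourier transform of the image under $\Lambda$ of a positive density on $\Omega_s^D$. This image lies in the half-space $\{y:u\cdot y\ge0\}$ exactly when $\sigma_d\,\lambda_d\cdot u\ge0$ for all $d$.

Since this holds for every $s$, the forms $\lambda_d\cdot u$ and $\lambda_d'\cdot u$ have the same sign for generic $u$. So $\lambda_d'$ is a positive multiple of $\lambda_d$. Rescale the rival so that $\Lambda'=\Lambda$.

**Step 4: the planes agree.** Let $K\subseteq D$ have at most two elements. By the 3-spread condition, choose $u$ such that $\lambda_d\cdot u=0$ exactly for $d\in K$.

Take $t=Ru+\tau$ and $\theta=\Lambda^\top t$. Then $\theta_K$ does not depend on $R$, and $\tau$ can be chosen to give it any value. By (9), the restrictions of $g_s(\cdot,v)$ and $g_s'(\cdot,v)$ to $\Omega_s^K$ have the same Fourier transform.

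They are therefore equal, and by continuity they are equal on the closure of the face. Lemma 5 shows that the two models agree outside $O$. Steps 1–3 showed that they agree on $O$. ■

## 4. Consequences and Counterexamples

The theorems apply to an arbitrary mixed graph once three suitable variables are attached to it. All three may enter, or depend on, every equation, so no variable has to be reserved for a particular index.

**Corollary 9** *Fix a LiMI with any graph and any number of binary nodes.*

*(i) Add three continuous nodes without parents, each with a linear edge to every old node, and suppose that all errors satisfy Condition 1. For almost all values of the new coefficients, the resulting model coincides with every rival that satisfies Condition 1. If $B=0$, two new nodes suffice against such rivals with $B'=0$.*

*(ii) Alternatively, suppose that the old errors are non-Gaussian and satisfy Condition 2. Add three childless continuous nodes, each with a linear edge from every old node. For almost all values of the new coefficients, the resulting model coincides with every rival in which the new nodes are childless and the old errors satisfy Condition 2.*

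**Proof** Let $U$ be the set of old nodes. In (i), $M_{UW}=M_{UU}A_{UW}$ is an invertible linear function of the new coefficients. So for almost all of them it has no zero entry, and its binary rows are spread as required. Apply Theorem 7(b). In (ii), apply Theorem 8. ■

Theorem 7 also applies to the LiM itself, with $W=C$. When its hypotheses hold, it orients binary pairs without a logistic link and without restrictions on intercepts or marginals. It does not contain the theorem of Zeng et al. (2022), which has no rank condition.

For Latent-LiNGAM, both parts of the 2-spread condition are needed.

**Proposition 10** *Theorem 7(a) with $B=B'=0$ becomes false if either requirement of the 2-spread condition is removed. Moreover, one continuous variable can fail to identify a Latent-LiNGAM even when it is known to have no parents.*

**Proof** In model (I) of Proposition 3, take $W=\{1\}$. The single vector $\gamma_2$ is nonzero but has only one entry. Model (II) is a cancellation-free rival with the edge reversed.

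For the other requirement, let $W$ consist of any positive number of parentless continuous nodes with Cauchy errors, and let $y$ be their sum. For $0<a<1$, define two binary nodes by
$$z_1=y+e_1,\qquad z_2=(1-a)y+az_1+e_2=y+ae_1+e_2,$$
where $e_1$ and $e_2$ are centered Cauchy variables with scales $1$ and $1-a$. Condition 1 holds, and $\gamma_1=\gamma_2=(1,\dots,1)$.

The variable $ae_1+e_2$ has the same law as $e_1$. So $x_1$ and $x_2$ have the same conditional law given $z_W$. For a binary pair, this implies that the outcomes $(1,0)$ and $(0,1)$ are conditionally equally likely.

Exchanging the nodes $1$ and $2$ therefore gives a cancellation-free rival in which the edge between them is reversed. The case $|W|\ge2$ shows that pairwise independence is needed. The case $|W|=1$ proves the last claim. ■

## 5. Conclusions

We studied linear mixed models in which a binary variable may act through its label, its hidden index, or both. Under a rank condition and the stated conditions on errors and rivals, three continuous causes or three continuous effects identify the whole model, for any number of binary variables. In these settings the data decide between the LiM and Latent-LiNGAM readings, edge by edge.

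Several questions remain. First, our conditions are sufficient and are not a full characterization. We do not know whether 2-spread families suffice when label edges are present, and neither theorem covers a parentless binary variable that acts only through its label. Second, Theorem 8 assumes that the childless variables are known, and both theorems exclude hidden confounders other than the indices. Third, the results concern the population distribution. The proofs use extreme values or high frequencies, and we give no estimator or finite-sample guarantee.
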